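# On the Convergence Rate of Good-Turing Estimation under Count Cutoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Text is often stored with a count cutoff: every word that occurs at most $K$ times is replaced by one "unknown" symbol. We determine how far the distribution-free confidence intervals of McAllester and Schapire can be extended to such data. For $m$ independent draws and any fixed confidence level above $1/2$, we find the asymptotically smallest worst-case error of any estimator of the missing mass. A cutoff of one leaves the Good-Turing rate intact. A cutoff of two raises the error from order $1/\sqrt m$ to $(1+o(1))/(2\ln m)$. If $K\to\infty$ with $m$, the error is $(1+o(1))(1-e^{-K^2/\ln m})/2$. Uniformly consistent estimation is therefore possible if and only if $K=o(\sqrt{\ln m})$. More generally, for $K\ge 2$ and each fixed $k<K$, we give asymptotically matching upper and lower bounds for the probability mass of the words occurring $k$ times.

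## 1 INTRODUCTION

The Good-Turing estimators [7] infer the total probability of the words seen $k$ times from the number of words seen $k+1$ times. McAllester and Schapire [10] proved that, for fixed $k$, they converge at essentially the rate $1/\sqrt m$ in the sample size $m$, whatever the underlying distribution. Their bounds were sharpened in [9, 6]. Lower bounds for the missing mass, which is the case $k=0$, appear in [14, 1]. Under squared error, Yi and You have recently found the exact minimax constant for the missing mass [19] and the minimax order for the other values of $k$ [20]. When the whole sample is available, little room for improvement remains.

The analysis in [10] raises a different question. It sets the frequent words aside because they have no influence on the quantity being estimated. It also observes that Good's identity can be "unwound," so that estimators of higher order correct those of lower order, and finds that this gains little. How much could the estimators of higher order achieve if those of lower order were unavailable?

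This is the situation after a count cutoff. Language modelers routinely replace all words occurring at most $K$ times by a single symbol. Published tables are pruned in the same way; the Web 1T corpus [3] omits $n$-grams seen fewer than 40 times. Formulas for reconstructing low-order counts of counts from higher-order ones have been proposed in language modeling [16] and, for unreliable singletons, in ecology [4]. We know of no distribution-free guarantee for such a reconstruction. Nor do we know of a lower bound beyond the order $1/\sqrt m$ inherited from the unpruned problem.

In this paper we show that the Good-Turing rate survives a cutoff only when the relevant count can be read directly from the pruned data. If singletons and doubletons are pruned, the best worst-case error for the missing mass is asymptotic to $1/(2\ln m)$, even though every other word is seen and the sample size is known. As the cutoff grows, the best error is asymptotic to
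$$\tfrac12\left(1-e^{-K^2/\ln m}\right).$$
Once $K^2$ is much larger than $\ln m$, no estimator does appreciably better in the worst case than the constant $1/2$. For scale, $K=39$ and $m=10^{12}$ give $K^2/\ln m\approx55$. All of these results are asymptotic, assume independent draws, and hold at any fixed confidence level above $1/2$.

The proofs use the duality between linear estimators and pairs of hard-to-distinguish priors, developed in [5, 15, 18, 13]. Evaluating such dual problems by complex analysis is an idea we take from [12, 13]. The general theorems of Polyanskiy and Wu [13], the closest work in method, lose constant factors. We therefore give a direct reduction that keeps the leading constant, and then analyze the approximation problem that a cutoff produces.

## 2 GOOD-TURING ESTIMATION FROM A PRUNED SAMPLE

We follow the notation of [10]. A sample $S=(X_1,\dots,X_m)$ is drawn independently from an unknown distribution $P$ on a countably infinite vocabulary. Word $w$ has probability $P_w$ and occurs $c(w)$ times. Let
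$$S_k=\{w:c(w)=k\},\qquad M_k=\sum_{w\in S_k}P_w,\qquad G_k=\frac{k+1}{m-k}|S_{k+1}|.$$
The expression $\forall^\delta S\ \Phi[S]$ says that $\Phi[S]$ holds with probability at least $1-\delta$. We use the following consequence of Theorem 3 of [10].

**Theorem 1 (McAllester and Schapire)** *For every $k\ge0$ and $\delta>0$ there is a constant $C$ such that, for all large $m$ and all $P$,*
$$\forall^\delta S\quad |G_k-M_k|\le \frac{C\ln m}{\sqrt m}.$$

It is convenient to work with $H_k=(k+1)|S_{k+1}|/m$, the fraction of positions whose word occurs exactly $k$ other times. Since $|G_k-H_k|\le k/(m-k)$, Theorem 1 gives
$$\sup_P\ \Pr\left[|H_k-M_k|>m^{-1/4}\right]\to0. \tag{1}$$

The *pruned sample* with cutoff $K\ge1$ is the sequence obtained from $S$ by replacing each $X_i$ with $c(X_i)\le K$ by a special symbol UNK. Let $W_k(m,K)$ be the infimum of the numbers $\eta$ for which some function $\hat M$ of the pruned sample, possibly randomized, satisfies
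$$\forall P\ \ \forall^\delta S\quad |\hat M-M_k|\le\eta .$$
Throughout, $k$ and $\delta\in(0,1/2)$ are fixed. Clearly $W_k\le1/2$. Also, $W_k$ is nondecreasing in $K$, since a pruned sample can be pruned further.

If $k\ge K$, then $G_k$ can be computed from the pruned sample. The same is true if $k=0$ and $K=1$, because the number of UNK symbols is then $|S_1|$. Theorem 1 covers these cases. Our subject is all the others, namely $K\ge2$ and $k<K$.

We write
$$\varphi_y(\lambda)=e^{-\lambda}\frac{\lambda^y}{y!},\qquad \ell=\max(k,1).$$
Note that $|\varphi_k(\lambda)-\varphi_k(0)|\le\lambda^\ell$ for $\lambda\ge0$.

An entire function has *exponential type at most $\sigma$* if it is $O(e^{\sigma'|z|})$ for every $\sigma'>\sigma$. Let $\mathcal E_\sigma$ be the set of such functions that are even, and are real and bounded on the real line. Let $\|h\|$ be the supremum of $|h|$ on the real line. We need two classical facts [2, Chapters 6 and 11], the second of which is Bernstein's inequality. For $h\in\mathcal E_\sigma$,
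$$|h(z)|\le\|h\|\,e^{\sigma|\operatorname{Im}z|},\qquad \|h^{(j)}\|\le\sigma^j\|h\|. \tag{2}$$

The proofs involve an auxiliary constant $\gamma\in(0,1/10)$, which is sent to zero after $m\to\infty$. We set
$$\rho=m^{-\gamma},\qquad \sigma_-=2(1-\gamma)\sqrt{\ln m},\qquad \sigma_+=2(1+4\gamma)\sqrt{\ln m}.$$
In Lemmas 3, 4 and 6, the meaning of "large $m$" depends only on $k$, $\delta$ and $\gamma$.

## 3 CONVERGENCE UNDER A FIXED CUTOFF

Our first main result gives the best possible rate and leading constant when $K$ is fixed. For $1\le\ell<K$ define
$$\kappa_{\ell,K}=\inf\left\{\|g\|\ :\ g\in\mathcal E_1,\ \ g(t)=g(0)+t^{2\ell}+O(t^{2K})\text{ as }t\to0\right\}.$$

**Theorem 2** *Fix $K\ge2$, $0\le k<K$ and $\delta\in(0,1/2)$. Then $0<\kappa_{\ell,K}<\infty$ and, as $m\to\infty$,*
$$W_k(m,K)=(1+o(1))\,\frac{\kappa_{\ell,K}}{k!\,(4\ln m)^{\ell}}.$$
*Moreover $\kappa_{1,2}=2$, so $W_0(m,2)$ and $W_1(m,2)$ are both asymptotic to $1/(2\ln m)$.*

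The theorem also limits upper confidence bounds like Theorem 9 of [10]. Suppose that $K=2$ and that, for every $P$, a bound $\hat M$ satisfies $\forall^\delta S\ \ M_0\le\hat M\le M_0+\eta$. Applying Theorem 2 to $\hat M-\eta/2$ shows that $\eta\ge(1-o(1))/\ln m$. By (1), the same asymptotics also govern the reconstruction of $H_k$ itself.

The idea of the proof is as follows. If a position holds a word of probability $\lambda/m$, then the number of other occurrences of that word is roughly Poisson with mean $\lambda$. So $M_k$ is close to an average of $\varphi_k(\lambda)$. The pruned sample measures the corresponding averages of $\varphi_K,\varphi_{K+1},\dots$ with noise of about $1/\sqrt m$. We must therefore approximate $\varphi_k$ by a constant plus a combination of these functions, with coefficients up to about $\sqrt m$. After the substitution $\lambda=z^2$, the approximation error behaves like a function of exponential type $2\sqrt{\ln m}$ whose Taylor coefficients of orders $1$ to $2K-1$ are prescribed.

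We first show that every estimator, linear or not, yields such an approximation. Let $B=m^{1/2+\gamma}$ and $\Lambda=\ln^2m$.

**Lemma 3** *For large $m$ and every $K\ge1$, there are a real number $u$ and a finite sum $F=\sum_{y\ge K}b_y\varphi_y$, with $b_y\in[-B,B]$, such that*
$$|\varphi_k(\lambda)-u-F(\lambda)|\le W_k(m,K)+7\rho\qquad(0\le\lambda\le\Lambda).$$

**Proof:** Let $L=\lceil\ln^3m\rceil$, and let $\Gamma$ be the set of multiples of $1/m$ in $(0,\Lambda]$. Define
$$d=\min_{u\in\mathbb R,\ |b_y|\le B}\ \max_{\lambda\in\Gamma}\Big|\varphi_k(\lambda)-u-\sum_{y=K}^Lb_y\varphi_y(\lambda)\Big|,$$
where the sum is empty if $K>L$. We have $\varphi_y'=\varphi_{y-1}-\varphi_y$, with $\varphi_{-1}=0$, so the function inside the absolute value has derivative at most $2(B+1)$ in magnitude. Passing from $\Gamma$ to $[0,\Lambda]$ thus costs at most $2(B+1)/m\le\rho$. It suffices to prove that $d\le W_k+6\rho$.

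*Two distributions of rates.* For probability distributions $\nu_0,\nu_1$ on $\Gamma$, put $\Delta_y=\int\varphi_y\,d(\nu_1-\nu_0)$. The uniform distance from a function to the constants is half its oscillation. Together with the minimax theorem, this gives
$$2d=\min_{b}\max_{\nu_0,\nu_1}\Big(\Delta_k-\sum_{y=K}^Lb_y\Delta_y\Big)=\max_{\nu_0,\nu_1}\Big(\Delta_k-B\sum_{y=K}^L|\Delta_y|\Big).$$
Fix a maximizing pair. Using $d\ge0$, $\Delta_k\le1$ and the Poisson tail bound, we get
$$\Delta_k\ge2d,\qquad \sum_{y=K}^L|\Delta_y|\le\frac1B,\qquad \sum_{y>L}|\Delta_y|\le2\Big(\frac{e\Lambda}{L}\Big)^L\le\frac1{m^{2}}. \tag{3}$$
Let $\nu_*$ be uniform on $\{1,\dots,L\}$, and let $\mu_i=(1-2\rho)\nu_i+\rho\nu_*$. This measure has total mass $1-\rho$. Since $\varphi_y(y)\ge1/(e\sqrt y)$,
$$\int\varphi_y\,d\mu_i\ge\frac{\rho}{eL^{3/2}}\qquad(1\le y\le L). \tag{4}$$

*Independent counts.* In experiment $i\in\{0,1\}$, each of $m^2$ *ordinary* words independently receives a rate $\lambda_w$. The rate equals $\lambda>0$ with probability $\mu_i(\{\lambda\})/(m\lambda)$ and is zero otherwise. All positive rates are at least $1/m$, so this is well defined and $\Pr[\lambda_w=0]\ge\rho$. Given the rates, the counts $c(w)$ are independent Poisson variables with means $\lambda_w$. Thus
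$$q_i(y):=\Pr[c(w)=y+1]=\frac1{m(y+1)}\int\varphi_y\,d\mu_i .$$

Let $\bar c(w)=c(w)$ if $c(w)>K$, and $\bar c(w)=0$ otherwise. The probabilities $\pi_i=\Pr[\bar c(w)=0]$ are at least $\rho$, and by (3) they differ by at most $2/(mB)$. To bound the squared Hellinger distance, we use
$$(\sqrt p-\sqrt{p'})^2\le\min\{|p-p'|,\ (p-p')^2/p\},$$
taking the first bound for $y>L$ and the second otherwise. By (3) and (4),
$$m^2\Big[(\sqrt{\pi_0}-\sqrt{\pi_1})^2+\sum_{y\ge K}\big(\sqrt{q_0(y)}-\sqrt{q_1(y)}\big)^2\Big]\le\frac4{\rho B^2}+\frac{eL^{3/2}m}{\rho B^2}+\frac1m .$$
The right side tends to zero because $\rho B^2=m^{1+\gamma}$. Squared Hellinger distance is subadditive over independent coordinates. So the two laws of the vector $(\bar c(w))_w$ are at total variation distance $o(1)$.

The total count $Z=\sum_wc(w)$ has mean $(1-\rho)m$ and variance at most $m\int(1+\lambda)\,d\mu_i\le m(1+L)$. The variable
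$$H'=\frac{k+1}m\,\big|\{w\text{ ordinary}:c(w)=k+1\}\big|$$
has mean $\int\varphi_k\,d\mu_i$ and variance at most $(k+1)/m$. By Chebyshev's inequality, with probability $1-o(1)$,
$$(1-2\rho)m\le Z\le m\qquad\text{and}\qquad\Big|H'-\int\varphi_k\,d\nu_i\Big|\le3\rho. \tag{5}$$

*A sample of size exactly $m$.* Condition the experiment on $Z\le m$, which changes its law by $o(1)$ in total variation. Draw $D>0$ from the probability density $\varphi_{m-Z}(D)$, and put $T=D+\sum_w\lambda_w$. Let $P$ give probability $\lambda_w/T$ to each ordinary word and spread $D/T$ evenly over $m^3$ further *filler* words. Form $S$ by taking $c(w)$ copies of each ordinary word, adding $m-Z$ independent uniform filler words, and shuffling uniformly.

The joint density of the rates, $D$ and the counts is proportional to the prior probability of the rates times
$$\varphi_{m-Z}(D)\prod_w\varphi_{c(w)}(\lambda_w)=\varphi_m(T)\cdot\frac{m!}{(m-Z)!\prod_wc(w)!}\Big(\frac DT\Big)^{m-Z}\prod_w\Big(\frac{\lambda_w}T\Big)^{c(w)}.$$
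Given the rates and $D$, the counts are therefore multinomial. Hence, given $P$, the sequence $S$ consists of exactly $m$ independent draws from $P$.

Except with probability at most $1/m$, the filler words drawn are distinct, and so they are all pruned. The pruned sample is then obtained from $(\bar c(w))_w$ by padding with UNK and shuffling. Its laws in the two experiments are consequently at total variation distance $o(1)$.

On the other hand, $|H_k-H'|\le(m-Z)/m$. So (1) and (5) show that in experiment $i$, with probability $1-o(1)$,
$$\Big|M_k-\int\varphi_k\,d\nu_i\Big|\le6\rho.$$
Suppose that $W_k<d-6\rho$. Then some estimator satisfies $|\hat M-\int\varphi_k\,d\nu_i|<d$ with probability at least $1-\delta-o(1)$ in experiment $i$. These two events are disjoint because $\Delta_k\ge2d$. The total variation distance would then be at least $1-2\delta-o(1)$, a contradiction. All the $o(1)$ terms above are uniform in $K$. ∎

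Next we pass to the complex plane. With $u$ and $F$ as in Lemma 3, define
$$\epsilon=W_k(m,K)+7\rho,\qquad Y=\tfrac12\sqrt{\ln m},$$
$$A(z)=F(z^2)e^{-\gamma z^2},\qquad h_m(z)=(\varphi_k(z^2)-u)e^{-\gamma z^2}-A(z).$$
Both functions are even and entire, and $A(z)=O(z^{2K})$ at the origin. Since $F(0)=0$, we have $|\varphi_k(0)-u|\le\epsilon$.

**Lemma 4** *For large $m$ the following hold, where $z=x+iv$.*

*(a) $|h_m(z)|\le\epsilon\,e^{\sigma_+|v|}$ for $|v|\le Y$.*

*(b) $|A(z)|\le e^{\sigma_+Y}$ for $|v|=Y$, and $A(z)\to0$ as $|x|\to\infty$, uniformly in $|v|\le Y$.*

**Proof:** We have $\sum_y|\varphi_y(z^2)|=e^{|z|^2-\operatorname{Re}z^2}=e^{2v^2}$ and $|u|\le2$. Hence $|A(z)|$ and $|h_m(z)|$ are both at most
$$(B+3)\,e^{(2+\gamma)v^2-\gamma x^2}.$$
For $|v|=Y$ this is at most $4m^{1+5\gamma/4}\le m^{1+3\gamma}=\rho\,e^{\sigma_+Y}$. Part (b) follows.

For $v=0$ and $x^2>\Lambda$, the displayed bound is at most $\rho$. Together with Lemma 3, this gives $|h_m|\le\epsilon$ on the whole real line. Part (a) now follows from Hadamard's three-lines theorem, applied to the upper and lower halves of the strip. ∎

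We turn to the construction of estimators. As in [10], their fluctuations are controlled by the influence of a single sample element [11].

**Theorem 5 (McDiarmid)** *If replacing one element of $S$ changes $U(S)$ by at most $\beta$, then for every $\delta'\in(0,1)$,*
$$\forall^{\delta'}S\quad|U-\mathrm E[U]|\le\beta\sqrt{\tfrac m2\ln\tfrac2{\delta'}}.$$

**Lemma 6** *For large $m$ the following holds for every $K>k$. If $u$ is real and $h\in\mathcal E_{\sigma_-}$ satisfies*
$$h(z)=(\varphi_k(z^2)-u)\,e^{\gamma z^2}+O(z^{2K})\quad\text{as }z\to0, \tag{6}$$
*then $W_k(m,K)\le\|h\|+m^{-\gamma/4}$.*

**Proof:** We may assume $\|h\|\le1$. Since $h$ is even, $h(\sqrt\lambda)$ is entire in $\lambda$. Define real numbers $b_y$ by
$$\sum_{y\ge0}b_y\frac{\lambda^y}{y!}=e^{(1-\gamma)\lambda}h(\sqrt\lambda).$$
By (6) the right side is $\lambda^k/k!-ue^\lambda+O(\lambda^K)$. So $b_y=\mathbf 1[y=k]-u$ for $y<K$. Our estimator is
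$$\hat M=H_k-U,\qquad U=\frac1m\sum_{i=1}^mb_{c(X_i)-1}.$$
Each pruned position contributes $u/m$ to $\hat M$, whatever its count. Each other position contributes $-b_{c(X_i)-1}/m$. Thus $\hat M$ is a function of the pruned sample. In view of (1), it remains to bound $U$.

For $y\ge1$, consider the circle $|\lambda|=y/(1-\gamma)$. Writing $v=\operatorname{Im}\sqrt\lambda$, we have $\operatorname{Re}\lambda=|\lambda|-2v^2$. By (2),
$$\big|e^{(1-\gamma)\lambda}h(\sqrt\lambda)\big|\le e^{\,y-2(1-\gamma)v^2+\sigma_-|v|}\le e^{\,y+\sigma_-^2/(8(1-\gamma))}=e^y\,m^{(1-\gamma)/2}.$$
Cauchy's estimate and $y!\le e\sqrt y\,(y/e)^y$ give $|b_y|\le e\sqrt y\,(1-\gamma)^ym^{(1-\gamma)/2}$. Also $|b_0|\le1$. So, for a constant $C$ depending only on $\gamma$,
$$(y+1)|b_y|\le C\,(1-\gamma/2)^y\,m^{(1-\gamma)/2}\qquad(y\ge0). \tag{7}$$

A word occurring $y+1$ times contributes $(y+1)b_y/m$ to $U$, and one replacement changes at most two counts. By (7), Theorem 5 applies with $\beta=4Cm^{-(1+\gamma)/2}$. Hence
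$$\forall^{\delta/2}S\quad|U-\mathrm E[U]|=O(m^{-\gamma/2}).$$

Finally, $\mathrm E[U]=\sum_wP_w\,\mathrm E[b_{N_w}]$, where $N_w$ is binomial with parameters $m-1$ and $P_w$. Let $\lambda=(m-1)P_w$. If $\lambda>\Lambda$, then (7) gives
$$|\mathrm E[b_{N_w}]|\le C\sqrt m\,e^{-\gamma\Lambda/2}=o(m^{-1/4}).$$
If $\lambda\le\Lambda$, then Le Cam's inequality [8] gives $\sum_y|\Pr[N_w=y]-\varphi_y(\lambda)|\le2\Lambda^2/(m-1)$. By (7), $\mathrm E[b_{N_w}]$ is then within $o(m^{-1/4})$ of
$$\sum_yb_y\varphi_y(\lambda)=e^{-\gamma\lambda}h(\sqrt\lambda).$$
In both cases $|\mathrm E[b_{N_w}]|\le\|h\|+o(m^{-1/4})$, uniformly in $P_w$. The same bound therefore holds for $|\mathrm E[U]|$. A union bound with (1) finishes the proof. ∎

For example, when $k=0$ and $K=2$, condition (6) is met by $h(z)=\cos(\sigma_-z)/(\gamma+\sigma_-^2/2)$ and $u=1-h(0)$.

**Proof of Theorem 2:** For $0\le j<K$, the function $\sin^{2j}(t/(2K))$ belongs to $\mathcal E_1$ and vanishes to order exactly $2j$ at zero. So every real even polynomial of degree below $2K$ agrees up to $O(t^{2K})$ with a combination of these functions, whose coefficients depend linearly on the polynomial. In particular, $\kappa_{\ell,K}<\infty$. Bernstein's inequality gives $\kappa_{\ell,K}\ge(2\ell)!$. The function $-2\cos t$ then shows that $\kappa_{1,2}=2$.

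Let $\alpha_\sigma=k!\,\sigma^{2k}$ if $k\ge1$, and $\alpha_\sigma=-\sigma^2$ if $k=0$. Then $|\alpha_\sigma|=k!\,\sigma^{2\ell}$ and, as $\sigma\to\infty$,
$$\alpha_\sigma\big(\varphi_k(t^2/\sigma^2)-\varphi_k(0)\big)\to t^{2\ell}\quad\text{uniformly on compact subsets of }\mathbb C. \tag{8}$$

For the upper bound, let $\sigma=\sigma_-$ and take any $g$ allowed in the definition of $\kappa_{\ell,K}$. Choose $u$ so that $\alpha_\sigma(\varphi_k(0)-u)=g(0)$. By (8), the Taylor coefficients of order below $2K$ of
$$\alpha_\sigma\big(\varphi_k(t^2/\sigma^2)-u\big)e^{\gamma t^2/\sigma^2}$$
converge to those of $g$. We can match them exactly by adding to $g$ a combination of the sine powers with coefficients $o(1)$. Call the result $g_m$. Then $h(z)=g_m(\sigma z)/\alpha_\sigma$ belongs to $\mathcal E_{\sigma}$ and satisfies (6). Lemma 6 gives
$$W_k(m,K)\le\frac{\|g\|+o(1)}{k!\,\sigma_-^{2\ell}}.$$

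For the lower bound, let $\sigma=\sigma_+$. Suppose that $k!\,\sigma^{2\ell}W_k(m,K)$ tends to a finite limit $C$ along some subsequence. Since $\rho\sigma^{2\ell}\to0$, we also have $|\alpha_\sigma|\epsilon\to C$. By Lemma 4(a), the functions $\tilde g_m(t)=\alpha_\sigma h_m(t/\sigma)$ satisfy
$$|\tilde g_m(t)|\le(C+o(1))\,e^{|\operatorname{Im}t|}\qquad(|\operatorname{Im}t|\le\sigma Y).$$
As $\sigma Y\to\infty$, Montel's theorem gives a further subsequence converging on compact sets to some $g\in\mathcal E_1$ with $\|g\|\le C$. Because $A(z)=O(z^{2K})$, the function $\tilde g_m$ agrees up to $O(t^{2K})$ with
$$\alpha_\sigma\big(\varphi_k(t^2/\sigma^2)-u\big)e^{-\gamma t^2/\sigma^2}.$$
By (8), this converges on compact sets to $g(0)+t^{2\ell}$. So $g(t)=g(0)+t^{2\ell}+O(t^{2K})$, and $C\ge\kappa_{\ell,K}$.

Taking the infimum over $g$ in the upper bound, and letting $\gamma\to0$ in both bounds, proves the theorem. ∎

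## 4 THE LIMITING ERROR UNDER A GROWING CUTOFF

When the cutoff grows, the optimal error has a closed form. Let $\omega_k(\tau)$ be the oscillation of $\varphi_k$ on $[0,\tau]$. Explicitly,
$$\omega_0(\tau)=1-e^{-\tau},\qquad \omega_k(\tau)=\varphi_k(\min(\tau,k))\quad(k\ge1).$$

**Theorem 7** *Fix $k\ge0$ and $\delta\in(0,1/2)$. If $m\to\infty$ and $K\to\infty$, at any relative speed, then*
$$W_k(m,K)=\frac{1+o(1)}2\ \omega_k\!\left(\frac{K^2}{\ln m}\right).$$

The error is what one would expect if the pruned sample revealed only the combined mass of the words of probability below $K^2/(m\ln m)$, and nothing about how that mass is divided among them.

Every sequence of cutoffs has a subsequence that is constant or tends to infinity. Theorems 2 and 7 therefore give the following uniform statement.

**Corollary 8** *Fix $\delta\in(0,1/2)$. There are constants $C_1,C_2>0$ such that, for all large $m$ and all $K\ge2$,*
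$$C_1\min\Big(1,\frac{K^2}{\ln m}\Big)\le W_0(m,K)\le C_2\min\Big(1,\frac{K^2}{\ln m}\Big).$$
*In particular, $W_0(m,K)\to0$ if and only if $K=o(\sqrt{\ln m})$.*

Write $\tau=K^2/\ln m$. We prove Theorem 7 with one lemma for each direction. The first says that the function $F$ of Lemma 3 is negligible on almost all of $[0,\tau]$. Its zero at the origin has such high order that it cannot grow sooner.

**Lemma 9** *Let $m,K\to\infty$ with $\tau$ bounded, and put $a=2(K-\ell)/\sigma_+$. If $\epsilon\le a^{2\ell}$, then*
$$\max_{0\le\lambda\le(1-\gamma)a^2}|F(\lambda)|=o(\tau^\ell).$$

**Proof:** Let $n=K-\ell$, so that $\sigma_+a=2n$ and $a^2\le\tau$. The function $Q(z)=A(z)/z^{2\ell}$ is entire and vanishes to order at least $2n$ at zero. For real $x$, Lemma 4(a) gives
$$|A(x)|\le|h_m(x)|+|\varphi_k(x^2)-u|\le2\epsilon+x^{2\ell}.$$
Hence $|Q|\le3$ on the two real rays $|x|\ge a$.

Let $\Omega$ be the strip $|\operatorname{Im}z|<Y$ with these rays removed. The principal square root $s(z)=\sqrt{a^2-z^2}$ is holomorphic on $\Omega$. It satisfies $|s|\le a+|z|$. It also satisfies $\operatorname{Re}s\ge|\operatorname{Im}z|$, because
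$$2(\operatorname{Re}s)^2=|a^2-z^2|+a^2-\operatorname{Re}z^2\ge|z|^2-\operatorname{Re}z^2=2(\operatorname{Im}z)^2.$$
Consider
$$\Phi(z)=Q(z)\Big(\frac{a+s(z)}z\Big)^{2n}e^{-\sigma_+s(z)},$$
which is holomorphic on $\Omega$ since the singularity at zero is removable.

As $z$ approaches either ray, $\operatorname{Re}s\to0$ and $|a+s|/|z|\to1$. So $\limsup|\Phi|\le3$ there. On the lines $|\operatorname{Im}z|=Y$ we have $|z|\ge Y\ge1$, and Lemma 4(b) gives
$$|\Phi(z)|\le(1+2a/Y)^{2n}\le e^{2\sigma_+a^2/Y}\le e^{12\tau}.$$
Also $\Phi\to0$ at infinity in $\Omega$. By the maximum principle, $|\Phi|\le3e^{12\tau}$ on $\Omega$.

Now take $x=a\sqrt{1-\theta^2}$ with $\sqrt\gamma\le\theta<1$. Then $s(x)=a\theta$ and $(a+s(x))/x=e^{\operatorname{artanh}\theta}$. Since $\operatorname{artanh}\theta-\theta\ge\theta^3/3$,
$$|Q(x)|\le3e^{12\tau}e^{-2n(\operatorname{artanh}\theta-\theta)}\le3e^{12\tau}e^{-2n\gamma^{3/2}/3}=o(1).$$
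The lemma follows from $F(x^2)=x^{2\ell}e^{\gamma x^2}Q(x)$ and $F(0)=0$. ∎

For the upper bound we need a window function that equals one to order $2K$ at the origin and falls off just beyond $[-1,1]$.

**Lemma 10** *Let $R=4/\gamma$. For large $K$ there is $\Psi_K\in\mathcal E_{2(1+\gamma)K}$ such that $0\le\Psi_K\le1$ on the real line, $\Psi_K(t)=1+O(t^{2K})$ at the origin, and*
$$\sup_{t\ge1+\gamma}\ \Psi_K(t)\,\max(1,t/R)^{2K-2}\to0\qquad(K\to\infty).$$

**Proof:** We use the Bessel function
$$J_K(z)=\frac1\pi\int_0^\pi\cos(K\theta-z\sin\theta)\,d\theta.$$
It has exponential type at most one, and $|J_K|,|J_K'|\le1$ on the real line. It has the parity of $K$ and a zero of order $K$ at the origin. Also, $K^{1/3}J_K(K)$ tends to a positive constant [17, Section 8.2]. Define
$$\zeta(t)=\Big(\frac{\sin\gamma t}{\gamma t}\Big)^{2K},\qquad \xi(t)=\frac{J_K(Kt)^2}{t}\big(\zeta(t-1)+\zeta(t+1)\big).$$
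The function $\xi$ is odd and entire, has type at most $2(1+\gamma)K$, and is $O(t^{2K-1})$ at zero. It is nonnegative and integrable on $(0,\infty)$. Put
$$I=\int_0^\infty\xi,\qquad\Psi_K(t)=1-\frac1I\int_0^t\xi .$$
All the claims except the last are immediate.

The bounds on $J_K(K)$ and $J_K'$ show that $J_K(Kt)$ is at least a constant times $K^{-1/3}$ on an interval starting at $t=1$ whose length is a constant times $K^{-4/3}$. On that interval $\zeta(t-1)\to1$. Hence $1/I=O(K^2)$.

For $t\ge1+\gamma$, let $\vartheta(t)=\sup_{x\ge t-1}|\sin\gamma x|/(\gamma x)$. Then
$$\Psi_K(t)\le\frac2I\int_{t-1}^\infty\zeta\le\frac2I\,\vartheta(t)^{2K-2}\int_\gamma^\infty\frac{dx}{(\gamma x)^2}=O(K^2)\,\vartheta(t)^{2K-2}.$$
We always have $\vartheta(t)\le\vartheta(1+\gamma)<1$. For $t\ge R$ we also have $\vartheta(t)\le2/(\gamma t)=R/(2t)$. So $\vartheta(t)\max(1,t/R)$ is bounded by a constant smaller than one, which proves the last claim. ∎

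**Proof of Theorem 7:** By passing to subsequences, we may assume that $\tau$ is bounded or that $\tau\to\infty$.

Suppose first that $\tau$ is bounded. The ratio $\omega_k(t)/t^\ell$ is positive, nonincreasing in $t$, and at most one. So $\omega_k(\tau)$ has order $\tau^\ell$. Since $\tau\ge1/\ln m$, every negative power of $m$ is $o(\tau^\ell)$.

For the lower bound, take $a$ as in Lemma 9. If $\epsilon\le a^{2\ell}$, then Lemmas 3 and 9 show that $\varphi_k$ is within $\epsilon+o(\tau^\ell)$ of the constant $u$ on $[0,(1-\gamma)a^2]$. Therefore
$$2\epsilon\ge\omega_k\big((1-\gamma)a^2\big)-o(\tau^\ell).$$
If $\epsilon>a^{2\ell}$, this inequality holds trivially. As $a^2=(1+o(1))\,\tau/(1+4\gamma)^2$, we obtain
$$\liminf\frac{2W_k(m,K)}{\omega_k(\tau)}\ge\Big(\frac{1-\gamma}{(1+4\gamma)^2}\Big)^\ell. \tag{9}$$

For the upper bound, put
$$r=\frac{2(1+\gamma)K}{\sigma_-},\qquad\tau'=(1+\gamma)^2r^2=\frac{(1+\gamma)^4}{(1-\gamma)^2}\,\tau.$$
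Let $u$ now be the midpoint of the range of $\varphi_k$ on $[0,\tau']$. Let $f(z)=(\varphi_k(z^2)-u)e^{\gamma z^2}$, and let $f_K$ be its Taylor polynomial of degree $2K-2$.

We have $|\varphi_k(0)-u|\le(\tau')^\ell$, the function $\varphi_k(z^2)-\varphi_k(0)$ vanishes to order $2\ell$, and $r$ is bounded. So $|f(z)|\le C\tau^\ell$ on the disk $|z|\le2Rr$, with $C$ independent of $m$ and $K$. By Cauchy's estimate, the coefficient of $z^{2j}$ in $f$ is at most $C\tau^\ell4^{-j}(Rr)^{-2j}$ in magnitude. For real $x$ it follows that
$$|f_K(x)-f(x)|\le2C\tau^\ell4^{-K}\qquad(|x|\le Rr),$$
$$|f_K(x)|\le2C\tau^\ell\max\big(1,|x|/(Rr)\big)^{2K-2}\qquad(\text{all }x).$$

Set $h(z)=f_K(z)\Psi_K(z/r)$. For $|x|\le(1+\gamma)r$, the first estimate gives
$$|h(x)|\le\tfrac12e^{\gamma\tau'}\omega_k(\tau')+o(\tau^\ell).$$
For larger $|x|$, the second estimate and Lemma 10 give $|h(x)|=o(\tau^\ell)$ uniformly. Thus $h$ is bounded on the real line. Its type is at most $2(1+\gamma)K/r=\sigma_-$, and it satisfies (6). By Lemma 6,
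$$\limsup\frac{2W_k(m,K)}{\omega_k(\tau)}\le e^{\gamma\sup\tau'}\Big(\frac{(1+\gamma)^4}{(1-\gamma)^2}\Big)^\ell. \tag{10}$$
Letting $\gamma\to0$ in (9) and (10) settles the case of bounded $\tau$.

Now suppose that $\tau\to\infty$, so that $\omega_k(\tau)\to\varphi^*:=\max_{\lambda\ge0}\varphi_k(\lambda)$. For any fixed $\tau_0>0$, we eventually have $K\ge\lceil\sqrt{\tau_0\ln m}\rceil$. Monotonicity in $K$ and the bounded case give $\liminf W_k\ge\omega_k(\tau_0)/2$. Letting $\tau_0\to\infty$ gives $\liminf W_k\ge\varphi^*/2$.

For the reverse inequality, note that
$$\mathrm E[H_k]=\sum_wP_w\binom{m-1}kP_w^k(1-P_w)^{m-1-k}\le\Big(\frac m{m-1-k}\Big)^k\varphi^*.$$
One replacement changes $H_k$ by at most $2(k+1)/m$. Theorem 5 and (1) then show that, uniformly in $P$,
$$\forall^\delta S\quad0\le M_k\le\varphi^*+o(1).$$
The constant estimator $\varphi^*/2$ therefore has error at most $\varphi^*/2+o(1)$, as required. ∎
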